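\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}

\title{Bayesian prognostic covariate adjustment as a weighted average:\\
a short proof of the rejection rate formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clinical trial can use a prognostic model twice: its predictions serve as a covariate, and its past accuracy supplies a prior on its bias. Walsh et al.\ derived a large-sample formula for the power and type I error rate of the resulting Bayesian test. We give a short, self-contained proof of their theorem. At every sample size, the posterior for the treatment effect is obtained by pooling two conditionally independent Gaussian estimates. The prognostic scores affect the distribution of the test statistic only through one of the two weights, and a one-line expectation shows that this weight is almost deterministic. The proof needs no explicit matrix inverse and no estimate of the slope on the score. It also covers local alternatives, priors of any width, and scores without finite moments.
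\end{abstract}

\section{Introduction}
\label{sec:intro}

Before a randomized controlled trial enrolls its first subject, its designers must state how often it would detect a real treatment effect (the \textit{power}) and how often it would report an effect that is absent (the \textit{type I error} rate). Historical data can improve the first number, but may worsen the second. A formula for the rejection rate makes this tradeoff visible without simulation, and a simple derivation shows which assumptions the formula depends on.

\subsection{Prognostic covariate adjustment}

Schuler et al.~\cite{schuler} summarize historical data in a ``prognostic score'', a prediction of each subject's placebo outcome, and include it as a covariate in a linear regression. Walsh et al.~\cite{walsh} add a Gaussian prior of width $\lambda$ on the standardized bias of these predictions. Their main result, Theorem 4 of \cite{walsh}, gives the posterior variance factor and the frequentist rejection rate of this analysis when the sample size $n$ grows with $n\lambda^2$ bounded.

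Their proof has three stages. It inverts a random $3\times3$ precision matrix and expands one row to approximate the posterior mean. It then introduces an estimator of the slope on the score and proves that it is consistent. Finally, it expands a difference of two inverse matrices to approximate the posterior scale. Vanderbeek et al.~\cite{vanderbeek} later extended the method to mixture priors, deriving conditional posterior moments and studying performance by simulation. We know of no other proof of the theorem.

\subsection{Bayesian clinical trials}

When there is no covariate and the outcome variance is known, a Gaussian prior on the control mean leads to an exact and elementary power formula; see Calderazzo et al.~\cite[Section 2]{calderazzo}, Fontana and Held~\cite[Section 3]{fontana}, and their references. The formula in \cite{walsh} has the same shape. The work lies in handling a random covariate together with an unknown variance, whose posterior is inflated when the prior conflicts with the data.

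The tools we use for this are classical. Treating prior information on a coefficient as one more observation goes back to Durbin~\cite{durbin} and to Theil and Goldberger~\cite{theil}. Removing a covariate by projection is the device of Frisch and Waugh~\cite{frisch}. Splitting a weighted sum of squares into a pooled estimate and a disagreement term is the basis of meta-analysis~\cite{cochran}. The second moment of the covariate imbalance is the permutation calculation of Pitman~\cite{pitman}; see Ding~\cite{ding} for the role of imbalance in the analysis of covariance.

\subsection{Our contributions}

Our contribution is a choice of coordinates in which these tools settle the theorem. Where \cite{walsh} works with the adjusted means of the two arms, we use the covariate-adjusted contrast between the arms and the mean of the whole trial. Given the scores and assignments, these two statistics are exactly Gaussian, exactly independent, and free of the slope. The Bayesian analysis pools them, and the three stages above reduce to replacing one random weight by a constant.

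Section~\ref{sec:background} recalls the model and the test. Section~\ref{sec:proposal} states the pooling identity and Section~\ref{sec:theory} states the theorem. Both are proved in Appendix~\ref{sec:proofs}, which uses no result from \cite{walsh}.

\section{Background}
\label{sec:background}

This section fixes the model and the decision rule, both of which are due to Walsh et al.~\cite{walsh}.

\subsection{Setup}

Fix $p,\alpha\in(0,1)$ and put $q=1-p$. The trial has $n\ge4$ subjects, where $pn$ is an integer.
\begin{itemize}
\item The vector of treatment assignments, $\bW=(W_1,\dots,W_n)^T$, is uniform over the binary vectors with $pn$ ones.
\item The prognostic scores $M_1,\dots,M_n$ are IID from a fixed non-degenerate distribution and are independent of $\bW$. We do not need the square integrability assumed in \cite{walsh}.
\item The outcomes are $Y_1,\dots,Y_n$. Bars denote averages over all subjects. The vectors $\bY=(Y_i-\bar M)_i$ and $\bM=(M_i-\bar M)_i$ satisfy
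\begin{equation}
\label{eq:model}
\bY=\beta_0\one+\beta_1\bW+\beta_2\bM+\sigma\be,
\end{equation}
where $\sigma>0$ and $\be\sim N(0,I_n)$ is independent of the scores and assignments.
\end{itemize}
Thus $\beta_1$ is the treatment effect and $\beta_0$ is the bias of the prognostic model. We call the scores and assignments the ``design'', and we say that it has full rank if $\one,\bW,\bM$ are linearly independent.\footnote{Full rank can fail when the distribution of the scores has atoms. We show that the probability of failure tends to zero, so all statistics and decisions may be defined arbitrarily on that event.}

\subsection{The Bayesian analysis}

The prior takes $\sigma^2\sim\text{Inverse-Gamma}(\epsilon,\epsilon)$ and, independently,
\[
(\beta_0,\beta_1,\beta_2)/\sigma\sim N\bigl(0,\operatorname{diag}(\lambda^2,1/\epsilon,1/\epsilon)\bigr).
\]
Inference uses the limit of the posterior as $\epsilon\to0$. The test rejects when this limit gives $\{\beta_1>0\}$ a probability outside $[\alpha/2,1-\alpha/2]$. The ``rejection rate'' is the probability of a rejection under \eqref{eq:model}.

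Let $\bX$ have columns $\one$, $\bW-p\one$ and $\bM$, and let $\ell=(1,-p,0)^T$. With coordinates indexed by $0,1,2$, the statistics used in \cite{walsh} are
\begin{equation}
\label{eq:defs}
V=(\bX^T\bX+\ell\ell^T/\lambda^2)^{-1},\qquad
\mu=V\bX^T\bY,\qquad
S^2=\bY^T\bY-\mu^TV^{-1}\mu.
\end{equation}

\section{Our proposal}
\label{sec:proposal}

Consider a design of full rank. Since $\bM$ is centered, it is already orthogonal to $\one$, and only $\bW$ needs to be orthogonalized. Put
\[
\bu=\bM/\|\bM\|,\qquad D=\bu^T\bW,\qquad \bg=\bW-p\one-D\bu.
\]
Then $\one,\bu,\bg$ are orthogonal, and $\|\bg\|^2=npq-D^2$. The number $D$ measures the imbalance in scores between the arms. We define two estimates of the treatment effect, $A$ and $B$, with weights $a$ and $b$:
\begin{equation}
\label{eq:AB}
A=\frac{\bg^T\bY}{\|\bg\|^2},\quad a=npq-D^2,
\qquad\qquad
B=\frac{\bar Y-\bar M}{p},\quad b=\frac{np^2}{n\lambda^2+1}.
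\end{equation}
Here $A$ is the least squares estimate used in prognostic covariate adjustment. The estimate $B$ trusts the prognostic model, and credits the treated fraction of the trial with the whole gap between observed and predicted outcomes.

Substituting \eqref{eq:model} into \eqref{eq:AB} gives
\begin{equation}
\label{eq:law}
A=\beta_1+\frac{\sigma Z_1}{\sqrt a},\qquad
B=\beta_1+\frac{\beta_0}{p}+\frac{\sigma Z_2}{p\sqrt n},
\end{equation}
where $Z_1=\bg^T\be/\sqrt a$ and $Z_2=\one^T\be/\sqrt n$ are independent standard normals given the design. Let $R$ be the squared distance from $\bY$ to the span of $\one,\bu,\bg$. This is also the squared distance from $\sigma\be$ to that span, so $R/\sigma^2\sim\chi^2_{n-3}$.

The next lemma, proved in Appendix~\ref{sec:proofs}, says that the Bayesian analysis pools $A$ and $B$ and adds their disagreement to the residual sum of squares.

\begin{lemma}
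\label{lemma:pool}
For every design of full rank and every $\lambda>0$,
\begin{equation}
\label{eq:pool}
V_{11}=\frac1{a+b},\qquad
\mu_1=\frac{aA+bB}{a+b},\qquad
S^2=R+\frac{ab}{a+b}(A-B)^2.
\end{equation}
Almost surely the limiting posterior exists, and under it $(\beta_1-\mu_1)/\sqrt{V_{11}S^2/n}\sim t_n$.
\end{lemma}

The last assertion appears in Lemma 3 of \cite{walsh}; we rederive it to keep the argument self-contained. It shows that the test rejects exactly when\footnote{The absolute value is missing from display (15) of \cite{walsh}, but the decision rule, the theorem and the proof there are all two-sided.}
\begin{equation}
\label{eq:reject}
|\mu_1|>t_n^*\sqrt{V_{11}S^2/n},
\end{equation}
where $t_n^*$ is the $1-\alpha/2$ quantile of $t_n$.

\section{Asymptotic behavior}
\label{sec:theory}

By \eqref{eq:law} and \eqref{eq:pool}, the design influences the chance of a rejection only through $a=npq-D^2$. Randomization keeps $D^2$ bounded in probability, and setting $D=0$ produces the constants in the following theorem. The proof is in Appendix~\ref{sec:proofs}.

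\begin{theorem}
\label{thm:main}
Let $n\to\infty$, and let $\lambda>0$, $\beta_0$, $\beta_1$, $\beta_2$ and $\sigma>0$ depend on $n$ in any way that keeps $\beta_0/\sigma$ bounded. Define
\begin{equation}
\label{eq:constants}
v=\frac{n\lambda^2+1}{np(n\lambda^2q+1)},\qquad
\tau=\beta_1+\frac{\beta_0}{n\lambda^2q+1},\qquad
\hat V=\frac{p+q(n\lambda^2+1)^2}{np(n\lambda^2q+1)^2}.
\end{equation}
\begin{enumerate}
\item We have $nV_{11}=nv+O_P(1/n)$. In particular,
\[
nV_{11}-\frac{n\lambda^2+1}{n\lambda^2p(1-p)+p}\to_P0.
\]
\item The rejection rate equals
\begin{equation}
\label{eq:rate}
\Phi\left(-c+\frac{\tau}{\sigma\sqrt{\hat V}}\right)
+\Phi\left(-c-\frac{\tau}{\sigma\sqrt{\hat V}}\right)+o(1),
\end{equation}
where $\Phi$ is the standard normal distribution function and
\begin{equation}
\label{eq:c}
c=-\Phi^{-1}(\alpha/2)
\sqrt{\frac{v}{\hat V}\left(1+\frac{q\beta_0^2}{\sigma^2(n\lambda^2q+1)}\right)}.
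\end{equation}
The same holds with $V_{11}$ in place of $v$ and $o_P(1)$ in place of $o(1)$.
\end{enumerate}
\end{theorem}

Theorem 4 of \cite{walsh} is the case in which $\beta_0,\beta_1,\beta_2,\sigma$ are fixed and $n\lambda^2=O(1)$, with part 2 written in terms of $V_{11}$.

\subsection{Power}

For every choice of $\lambda$, the variance $\hat V$ has order $1/n$ and the threshold $c$ is bounded. The power therefore tends to one whenever $\tau/\sigma$ stays away from zero. Sample size calculations aim at an intermediate power such as 80\%, which calls for $\tau/\sigma$ of order $n^{-1/2}$. Because the parameters may vary with $n$, Theorem~\ref{thm:main} justifies the formula for these local alternatives as well.

\subsection{Type I error}

Setting $\beta_1=0$ in \eqref{eq:rate} gives the type I error rate. Lemma~\ref{lemma:pool} explains why the bias $\beta_0$ appears in it twice. The bias shifts $B$, and hence $\mu_1$, which accounts for $\tau$. It also separates $B$ from $A$, which enlarges $S^2$ and accounts for the last factor in \eqref{eq:c}.

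\section{Discussion}

The rejection rate formula of Walsh et al.\ rests on two facts: the posterior pools two independent estimates, and chance imbalance subtracts only $O_P(1)$ from a weight of order $n$. The slope $\beta_2$ is removed by an exact projection, and the imbalance is controlled by the randomization alone. This is why the proof requires no limit theorem for the scores.

We have kept the Gaussian linear model of \cite{walsh}, with its constant treatment effect and common variance. The identities \eqref{eq:pool} are algebraic and hold for any outcomes. They therefore reduce the study of the test under other outcome models to the study of the least squares quantities $A$, $B$ and $R$, which we have not pursued here.

\begin{thebibliography}{99}

\bibitem{calderazzo}
S.~Calderazzo, M.~Wiesenfarth, V.~Weru, and A.~Kopp-Schneider.
Principled type I error rate inflation in two-arm clinical trial designs with external control information borrowing.
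arXiv:2508.16348, 2025.

\bibitem{cochran}
W.~G. Cochran.
The combination of estimates from different experiments.
\emph{Biometrics}, 10:101--129, 1954.

\bibitem{ding}
P.~Ding.
Two seemingly paradoxical results in linear models: the variance inflation factor and the analysis of covariance.
arXiv:1903.03883, 2019.

\bibitem{durbin}
J.~Durbin.
A note on regression when there is extraneous information about one of the coefficients.
\emph{Journal of the American Statistical Association}, 48:799--808, 1953.

\bibitem{fontana}
S.~Fontana and L.~Held.
Sample size calculation for Bayesian clinical trials borrowing historical controls.
arXiv:2612.26917, 2026.

\bibitem{frisch}
R.~Frisch and F.~V. Waugh.
Partial time regressions as compared with individual trends.
\emph{Econometrica}, 1:387--401, 1933.

\bibitem{pitman}
E.~J.~G. Pitman.
Significance tests which may be applied to samples from any populations. II. The correlation coefficient test.
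\emph{Supplement to the Journal of the Royal Statistical Society}, 4:225--232, 1937.

\bibitem{schuler}
A.~Schuler, D.~Walsh, D.~Hall, J.~Walsh, and C.~Fisher.
Increasing the efficiency of randomized trial estimates via linear adjustment for a prognostic score.
\emph{International Journal of Biostatistics}, 2022. doi:10.1515/ijb-2021-0072.

\bibitem{theil}
H.~Theil and A.~S. Goldberger.
On pure and mixed statistical estimation in economics.
\emph{International Economic Review}, 2:65--78, 1961.

\bibitem{vanderbeek}
A.~M. Vanderbeek, A.~Sabbaghi, J.~R. Walsh, and C.~K. Fisher.
Bayesian prognostic covariate adjustment with additive mixture priors.
arXiv:2310.18027, 2023.

\bibitem{walsh}
D.~Walsh, A.~Schuler, D.~Hall, J.~Walsh, and C.~Fisher.
Bayesian prognostic covariate adjustment.
arXiv:2012.13112, 2020.

\end{thebibliography}

\appendix

\section{Proofs of technical results}
\label{sec:proofs}

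\begin{proof}[Proof of Lemma \ref{lemma:pool}]
For candidate coefficients $\theta=(\theta_0,\theta_1,\theta_2)$, let
\[
Q(\theta)=\|\bY-\theta_0\one-\theta_1\bW-\theta_2\bM\|^2+\theta_0^2/\lambda^2,
\qquad
Q_*(\theta_1)=\min_{\theta_0,\theta_2}Q(\theta).
\]
We compute $Q_*$ in two ways. First, \eqref{eq:defs} says that $Q=S^2+h^TV^{-1}h$, where $h=(\theta_0+p\theta_1,\theta_1,\theta_2)^T-\mu$. By Cauchy--Schwarz, $h^TV^{-1}h\ge h_1^2/V_{11}$, with equality when $h$ is a multiple of the column $V_{\cdot1}$. Hence
\begin{equation}
\label{eq:profile}
Q_*(\theta_1)=S^2+(\theta_1-\mu_1)^2/V_{11}.
\end{equation}
Second, resolving the residual along $\bg$, $\bu$ and $\one$ gives
\[
Q(\theta)=R+a(A-\theta_1)^2
+\bigl(\bu^T\bY-D\theta_1-\|\bM\|\theta_2\bigr)^2
+n\bigl(p(B-\theta_1)-\theta_0\bigr)^2+\theta_0^2/\lambda^2.
\]
The best $\theta_2$ makes the third term vanish. The minimum of the last two terms over $\theta_0$ is $np^2(B-\theta_1)^2/(n\lambda^2+1)$. Hence
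\begin{align*}
Q_*(\theta_1)&=R+a(A-\theta_1)^2+b(B-\theta_1)^2\\
&=R+\frac{ab}{a+b}(A-B)^2+(a+b)\left(\theta_1-\frac{aA+bB}{a+b}\right)^2.
\end{align*}
Comparison with \eqref{eq:profile} proves \eqref{eq:pool}.

For the last assertion, the posterior density at coefficients $\theta$ and variance $s$ is proportional to
\[
s^{-(n+5)/2}e^{-Q(\theta)/(2s)}\cdot
\left(s^{-1}e^{-(2+\theta_1^2+\theta_2^2)/(2s)}\right)^{\epsilon}.
\]
The second factor is at most one and tends to one as $\epsilon\to0$. Up to constants, integrating the first factor over $(\theta_0,\theta_2)$ gives $s^{-(n+3)/2}e^{-Q_*(\theta_1)/(2s)}$, and integrating this over $s$ gives $Q_*(\theta_1)^{-(n+1)/2}$. Since $S^2\ge R>0$ almost surely, \eqref{eq:profile} identifies the result as a multiple of the $t_n$ density with center $\mu_1$ and scale $\sqrt{V_{11}S^2/n}$. In particular the first factor is integrable, so dominated convergence justifies the limit.
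\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The scores are all equal with probability at most $(\max_xP(M_1=x))^{n-1}$, which tends to zero. Otherwise $\bu$ is a centered unit vector, so $\sum_iu_i^2=1$ and $\sum_{i\ne j}u_iu_j=-1$. The assignments are exchangeable and independent of the scores, so
\[
E(D^2\mid M_1,\dots,M_n)=E(W_1^2)-E(W_1W_2)\le1.
\]
By Markov's inequality, $a=a_0+O_P(1)$, where $a_0=npq$. In particular, with probability tending to one, $a>0$ and the design has full rank. We condition on this event from now on. This changes probabilities by $o(1)$ and leaves the law of $(Z_1,Z_2,R)$ intact.

\begin{enumerate}
\item Let $w=b/(a+b)$ and $w_0=b/(a_0+b)$. Inserting the values of $a_0$ and $b$, and comparing with \eqref{eq:constants}, gives
\begin{equation}
\label{eq:balanced}
w_0=\frac{p}{n\lambda^2q+1},\qquad
v=\frac1{a_0+b},\qquad
\tau=\beta_1+\frac{w_0\beta_0}{p},\qquad
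\hat V=\frac{(1-w_0)^2}{a_0}+\frac{w_0^2}{np^2}.
\end{equation}
By \eqref{eq:pool}, whatever the value of $\lambda$,
\begin{equation}
\label{eq:ratio}
1\le\frac{V_{11}}{v}=\frac{w}{w_0}=\frac{a_0+b}{a+b}\le\frac{a_0}{a}=1+O_P(1/n).
\end{equation}
Since $nv\le1/(pq)$, this proves part 1.

\item Dividing $\bY$ and the coefficients by $\sigma$ changes neither \eqref{eq:reject} nor \eqref{eq:rate}. We may therefore take $\sigma=1$ and $\beta_0$ bounded. By \eqref{eq:law} and \eqref{eq:pool},
\[
\mu_1=\beta_1+\frac{w\beta_0}{p}+\frac{(1-w)Z_1}{\sqrt a}+\frac{wZ_2}{p\sqrt n},
\qquad
\frac{S^2}{n}=\frac Rn+\frac{aw}{n}(B-A)^2.
\]
Here $R/n=1+o_P(1)$ and $B-A=\beta_0/p+o_P(1)$. Using \eqref{eq:ratio} to replace $(a,w)$ by $(a_0,w_0)$, and then \eqref{eq:balanced}, we obtain
\[
\mu_1=\tau+\sqrt{\hat V}\,Z+O_P(1/n),
\qquad
\frac{S^2}{n}=1+\frac{q\beta_0^2}{n\lambda^2q+1}+o_P(1),
\]
where $Z$ is a non-random linear combination of $Z_1$ and $Z_2$ with variance one, and so is exactly standard normal.

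Since $w_0\le p$, we have $\hat V\ge q^2/a_0\ge q^2v$. Thus $\hat V^{-1/2}=O(\sqrt n)$, and $v/\hat V$ and $c$ are bounded. Also $t_n^*\to-\Phi^{-1}(\alpha/2)$. After division by $\sqrt{\hat V}$, the rejection event \eqref{eq:reject} therefore reads
\[
T>c+\xi,\qquad\text{where } T=\bigl|Z+\tau/\sqrt{\hat V}\bigr|\text{ and }\xi=o_P(1).
\]
For any $\eta>0$, this event can differ from $\{T>c\}$ only if $|\xi|>\eta$ or $|T-c|\le\eta$. The density of $T$ is at most $2/\sqrt{2\pi}<1$, whatever the value of $\tau$, so these possibilities have total probability at most $o(1)+2\eta$. As $\eta$ is arbitrary, the rejection rate is $P(T>c)+o(1)$, which is \eqref{eq:rate}.

Finally, by \eqref{eq:ratio}, writing $V_{11}$ for $v$ changes $c$ by $o_P(1)$. Since $\Phi$ is Lipschitz, it changes \eqref{eq:rate} by $o_P(1)$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
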